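# Pricing time-to-event contingent cash flows under dependent truncation: A canonical correlation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor in a consumer asset-backed security prices the next $\kappa$ months of cash flows from the $w$ months of history that the pool has produced. The survival methods used for this purpose assume that a contract's lifetime is independent of its origination date, which vintage and calendar effects violate. We remove this assumption and measure the dependence only by its canonical correlations. For large pools with bounded expected monthly counts, we determine the minimax pricing error up to universal constants, for every sequence of canonical correlations. The error vanishes with $\kappa/w$ if and only if the sequence is summable. For the standard decay laws, it is $\kappa/w$ times the number of correlations exceeding $\kappa/w$. A closed-form ridge price is optimal up to a logarithm without knowledge of the sequence. With one tuning parameter it attains the exact order, at every pool size, under geometric or at least quadratic decay. By contrast, a single nontrivial canonical correlation can make the product-limit price inconsistent.

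## 1 Introduction

Insurers that hold consumer asset-backed securities (ABS) must value cash flows that depend on when thousands of contracts terminate. Loan-level disclosure lets them estimate this timing from the pool itself. Lautier, Pozdnyakov and Yan (2022) built a pricing framework on that idea, using the product-limit estimator for left-truncated and right-censored data (Woodroofe, 1985; Tsai, Jewell and Wang, 1987).

Their framework requires the lifetime $X$ to be independent of the truncation time $Y$, which encodes the origination date. They stress that it fails without this assumption and advise caution with subprime pools, where performance is known to vary by vintage (Demyanyk and Van Hemert, 2011). Their application also finds that accuracy is best for short horizons and long observation windows. These observations suggest one question: how much dependence can a pool's own history absorb, and over what horizon?

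The literature on dependent truncation replaces independence by another model. Examples are a copula family (Chaieb, Rivest and Abdous, 2006), a structural transformation (Efron and Petrosian, 1994), and independence given covariates (Wang, Ying and Xu, 2024).

The closest mathematical work is on matrix completion. Descary and Panaretos (2019) recover a covariance from a band, assuming finite rank and analytic eigenfunctions, and show that finite rank and smoothness do not suffice. Athey et al. (2021) and Yan and Wainwright (2024) treat staircase patterns of missing data under a low-rank model. The sharp results of the latter require strong factors and well-conditioned sub-blocks. Chen (2023) needs no outcome model, but bounds regret against the best fixed weights, averaged over hypothetical dates. We know of no earlier minimax theory for dependence of unrestricted rank in this design.

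We make two contributions. The first is the order of the minimax pricing error for every sequence of canonical correlations, with summability as the exact threshold (Section 3). We assume no smoothness, finite rank, spectral gap or overlap between vintages. The second is an explicit price with a nearly matching finite-sample guarantee (Section 4).

The first result rests on the fact that two pools with the same history differ, locally, by a triangular matrix whose diagonal is the near future. Weyl's (1949) inequalities bound that diagonal, and a version of Horn's (1954) converse with bounded entries shows that the bound is attained. The threshold is thus a quantitative relative of Lidskii's (1959) theorem, by which a trace-class Volterra operator has trace zero.

Section 2 gives the framework, Section 5 gives two illustrations, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

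### 2.1 Left-truncation and right-censoring

Let $X,Y\in\{1,\dots,\omega\}$ be the age of a contract at termination and its age in the first month of the trust. We call $Y$ the vintage. A contract enters the trust only if $X\ge Y$. After $w$ months, its lifetime is known if $X<Y+w$ and is censored otherwise. In the notation of Lautier et al. (2022), $w=\tau+1$.

Let $N(y,x)$ count the contracts with $(Y,X)=(y,x)$. Define the observed cells and the horizon cells by
$$\mathcal O=\{(y,x):0\le x-y<w\},\qquad \mathcal H=\{(y,x):w\le x-y<w+\kappa\}.$$
The data are the counts on $\mathcal O$ and the numbers of active contracts, $\sum_{x\ge y+w}N(y,x)$. Throughout,
$$\delta=\kappa/w\le 1/8,\qquad \omega\ge 2w .$$

### 2.2 Sampling

The counts are independent Poisson variables with means $M(y,x)\in[0,\mu]$, where $\mu\ge1$ is known. Normalizing $M$ gives the joint law $P$ of $(Y,X)$ before truncation. Given the pool size, the contracts are independent draws from $P$ conditioned on $X\ge Y$. This is the sampling scheme of Lautier et al. (2022), whose independence assumption says that $M$ has rank one.

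### 2.3 Dependence

The canonical correlations of $P$ (Lancaster, 1958) are the singular values of the matrix
$$\frac{P(y,x)}{\sqrt{\Pr(Y=y)\Pr(X=x)}},$$
with $0/0=0$. The first equals one, and all others vanish exactly under independence. Fix a sequence $1=\rho_1\ge\rho_2\ge\cdots\ge0$. Let $\mathcal M$ be the set of nonzero arrays with entries in $[0,\mu]$ whose $k$th canonical correlation is at most $\rho_k$ for every $k$. Row and column sums of $M$ are at most $\mu\omega$, so its singular values satisfy
$$\sigma_k(M)\le\mu\omega\rho_k,\qquad M\in\mathcal M. \tag{1}$$

## 3 Cash flow model

### 3.1 Pricing model

In the lease model of Lautier et al. (2022), the expected discounted payment of an active contract over the horizon is a known function of its termination age. Once $\kappa$ includes the maximal delay in selling the vehicle, this function is constant beyond the horizon. Suppose contract terms are independent of lifetimes within a vintage. Given the termination counts, the expected present value of the trust is then
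$$V_a=V_0+\sum_{\mathcal H}a(y,x)N(y,x),$$
with $V_0$ and $a$ known at the pricing date. We choose units so that $|a|\le1$.

A forecast $\hat N$ yields a price $\hat V_a$ by substitution. Its loss is
$$\mathcal L(\hat N)=\frac{\sup_{|a|\le1}|\hat V_a-V_a|}{\mu\omega\kappa}=\frac1{\mu\omega\kappa}\sum_{\mathcal H}|\hat N-N| .$$
The denominator is the order of the largest possible expected number of terminations in the horizon. The minimax pricing error is
$$\mathcal R=\inf_{\hat N}\ \sup_{M\in\mathcal M}\mathbf E\,\mathcal L(\hat N).$$

### 3.2 Minimax pricing error

Put
$$K=\#\{k:\rho_k\ge\delta\},\qquad S=\sum_k\min(\rho_k/\delta,1).$$
If $\sum\rho_k=\infty$, set $\Gamma=\infty$. Otherwise let $r_k=\min(\rho_k/\delta,K)$ and
$$\phi(\eta)=\sum_k\frac{\log(1+r_k/\eta)}{\log(1+1/\eta)},\qquad \Gamma=\delta\inf_{1/K\le\eta\le1}\phi(\eta).$$
Concavity of the logarithm gives $K\le S\le\phi(\eta)$. Below, $c$ and $C$ denote positive universal constants.

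**Theorem 3.1 (Minimax pricing error).** *For every sequence $\rho$:*

1. *If $\mu\ge w^3/\kappa^2$, then $\mathcal R\le C\min(1,\Gamma)$ for every $\omega\ge2w$.*
2. *For every $\mu$, $\mathcal R\ge c\min(1,\Gamma)$ for all sufficiently large $\omega$.*
3. *For every $\mu$ and every $\omega\ge2w$, $\mathcal R\ge c\{\min(1,K\delta)+\mu^{-1/2}\}$.*

*The lower bounds $c\min(1,\Gamma)$ and $c\min(1,K\delta)$ hold already for the single payoff $a\equiv1$.*

These two lower bounds come from pairs of pools whose data have identical laws. No increase in pool size removes them.

Taking $\eta=1$ gives $\Gamma\le C\delta\sum_k\log(1+\rho_k/\delta)$. For summable $\rho$, this tends to zero with $\delta$ by dominated convergence. We obtain the following dichotomy.

**Corollary 3.1.1.** *Let $\kappa/w\to0$ with $\mu\ge w^3/\kappa^2$. Then $\sup_\omega\mathcal R\to0$ if and only if $\sum_k\rho_k<\infty$. If the series diverges, then $\sup_\omega\mathcal R\ge c$ for every $\kappa$, $w$ and $\mu$.*

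Thus even pricing the next month from an arbitrarily long history requires summable canonical correlations. Square summability, which bounds the $\chi^2$ distance from independence, is not enough.

## 4 Estimation

### 4.1 An explicit price

The forecast behind Theorem 3.1(1) is a constrained least squares fit that uses $\rho$. We now give one that does not.

Intervals below are intervals of integers, and arrays are extended by zero to $\mathbb Z^2$. Let $n_0=\lfloor w/(4\kappa)\rfloor$ and $h=2\kappa(n_0-1)$. For integers $b\ge0$, define
$$I_b=(b\kappa,(b+2)\kappa],\qquad J_b=I_b+w,$$
$$I_b'=((b+2)\kappa,(b+2)\kappa+h],\qquad J_b'=(b\kappa+w-h,\,b\kappa+w].$$
The rectangles $I_b\times J_b'$, $I_b'\times J_b'$ and $I_b'\times J_b$ are observed. A horizon cell with $y\in(b\kappa,(b+1)\kappa]$ lies in $I_b\times J_b$. We forecast it by the corresponding entry of
$$\tilde M_b=N_{I_bJ_b'}\,N_{I_b'J_b'}^{\top}\big(N_{I_b'J_b'}N_{I_b'J_b'}^{\top}+t^2\,\mathrm{Id}\big)^{-1}N_{I_b'J_b}, \tag{2}$$
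clipped to $[0,\mu]$. Formula (2) matches each vintage to a combination of older vintages that have already passed through the ages in question. It is the ridge regression familiar from synthetic controls (see Shen et al., 2023).

**Theorem 4.1 (Finite-sample pricing error).** *Let $\epsilon\ge(\mu w)^{-1/2}$ and $t=\epsilon\mu w$. For every $\rho$ and every $M\in\mathcal M$, the forecast (2) satisfies*
$$\mathbf E\,\mathcal L(\hat N)\le C\left\{\frac{\delta}{\log(1+\delta/\epsilon)}\sum_k\log\Big(1+\frac{\rho_k}{\epsilon}\Big)+\frac1{\sqrt\mu}\right\}.$$

If $\mu\ge w/\kappa^2$, we may take $\epsilon=\delta$, so that $t=\kappa\mu$. The bound is then at most $C\{\delta S\log(1/\delta)+\mu^{-1/2}\}$. Hence one forecast is within a factor $C\log(1/\delta)$ of $\sup_\omega\mathcal R$ for all sequences at once. For the standard sequences, tuning removes the logarithm.

**Corollary 4.1.1.** *For every $\omega\ge2w$ and $\mu\ge1$, $\mathcal R$ has the following order, with constants depending only on the sequence. The forecast (2) attains it.*

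| Canonical correlations | Order of $\mathcal R$ |
|---|---|
| finitely many nonzero | $\delta+\mu^{-1/2}$ |
| $\rho_k=\vartheta^{k-1}$, $0<\vartheta<1$ | $\delta\log(1/\delta)+\mu^{-1/2}$ |
| $\rho_k=k^{-s}$, $s\ge2$ | $\delta^{1-1/s}+\mu^{-1/2}$ |
| $\rho_k=k^{-s}$, $1<s<2$, provided $\mu\ge w/\kappa^2$ | $\delta^{1-1/s}+\mu^{-1/2}$ |
| $\rho_k=k^{-s}$, $0<s\le1$ | $1$ |

The second class contains discretized Gaussian copulas with correlation at most $\vartheta$ in absolute value, although the forecast assumes no copula.

### 4.2 Remarks on assumptions and generalizations

Lautier et al. (2022) also assume independence between contracts. This can be relaxed in two ways. First, $M$ may be random, driven by an economic environment common to all contracts. If $M\in\mathcal M$ almost surely, both upper bounds hold by conditioning. Second, the proof of Theorem 3.1(1) uses only $\mathbf E(N-M)^2\le\mu$ in each cell. It therefore covers a fixed pool size and any dependence between cells.

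The loss is a relative error when $M$ is typically of order $\mu$ on $\mathcal H$. A sharp spike in terminations at one age inflates $\mu$ and weakens the guarantee. Also, $\mathcal R$ is a worst case over the marginal laws. This is why it is of order at least $\delta$ even under independence: gaps between vintages can leave some ages unobserved.

## 5 Illustrations

### 5.1 The product-limit price

Let $\omega$ and $w$ be even, let $\kappa=1$, and take
$$M(y,x)=\tfrac\mu2\{1+\vartheta(-1)^{x+y}\},\qquad 0<\vartheta<1.$$
This is an alternating calendar effect, with canonical correlations $1,\vartheta,0,\dots$.

At each age $x>w$, the signs cancel over the $w$ observed vintages. As $\mu\to\infty$, the product-limit hazard therefore tends to $1/(\omega-x+1)$. The expected active count now at age $x$ is at most $\frac\mu2(\omega-x+1+\vartheta)$. So the limiting forecast of next month's terminations is at most
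$$\tfrac\mu2\{\omega-w+\vartheta(1+\log\omega)\},$$
while their expected number is $\frac\mu2(1+\vartheta)(\omega-w)$. The loss stays of order $\vartheta$ however long the window is. The forecast (2) has expected loss of order at most $1/w+\mu^{-1/2}$.

### 5.2 An irregular sequence

One might expect $\Gamma$ always to be of order $\delta S$. It is not. Let $K$ be large and $K\delta\log K\le1$. Take $\rho_2=\cdots=\rho_K=K\delta$, followed by $\lfloor K\log K\rfloor$ correlations equal to $\delta/\log K$, and then zeros. Here $S\le2K$, but $\Gamma$ has order $\delta K\log K/\log\log K$. Strong components can therefore hide more of the future when weak ones accompany them.

## 6 Conclusion

A pool can be priced from its own history without independence between lifetime and origination date. The canonical correlations and the ratio of horizon to window determine the attainable accuracy, and summability is the exact boundary.

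We have not optimized constants or tested the forecast on ABS data. Two theoretical questions remain. One is the exact rate for smaller pools outside the cases of Corollary 4.1.1. The other is whether an efficiently computable forecast attains $\Gamma$ for every irregular sequence.

## Appendix A Proofs

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put $\theta=2\kappa\mu$ and $\Xi=N-M$. Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing with $\psi(0)=0$. Write $\psi[A]=\sum_k\psi(\sigma_k(A))$. We use the following known facts.

- **(F1)** For admissible $\psi$, $\psi[A+B]\le\psi[A]+\psi[B]$ (Rotfel'd's inequality). On positive semidefinite matrices, $\psi[\cdot]$ is concave and nondecreasing. See Bhatia (1997).
- **(F2)** $2\sigma_k(UV^\top)\le\sigma_k(U^\top U+V^\top V)$ (Bhatia and Kittaneh, 1990).
- **(F3)** If $f$ is nondecreasing and $u\mapsto f(e^u)$ is convex, the eigenvalues of a square matrix satisfy $\sum_jf(|\lambda_j|)\le\sum_jf(\sigma_j)$ (Weyl, 1949).
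- **(F4)** For $s_j\ge0$, $\sum_p(s_1\cdots s_p)^{1/p}\le e\sum_ps_p$ (Carleman's inequality).
- **(F5)** An $h\times h$ matrix $Z$ with independent centered entries and $\mathbf EZ_{ij}^4\le v^2$ satisfies $\mathbf E\|Z\|\le C\sqrt{vh}$ (Latała, 2005).

### A.1 Proof of Theorem 3.1(1)

Note that $1/8\le n_0\delta\le1/4$. A *group* is a set
$$g=\{b_0,b_0+2,\dots,b_0+2(n_0-1)\},$$
where $0\le b_0<\omega/\kappa$ and $b_0\equiv0$ or $1\pmod{2n_0}$. There are at most $9\omega/w$ groups, and their squares $I_b\times J_b$ cover $\mathcal H$. If $b>b'$ belong to one group, then $I_b\subset I'_{b'}$ and $J_{b'}\subset J'_b$, so $I_b\times J_{b'}$ is observed.

For an array $A$, let $A^g$ be its submatrix on
$$(b_0\kappa,\ b_0\kappa+4\kappa n_0]\times(b_0\kappa+w-2\kappa n_0,\ b_0\kappa+w+2\kappa n_0].$$
These rows and columns contain $I_b,I_b'$ and $J_b,J_b'$ for all $b\in g$. Each row or column is used by at most four groups.

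**Lemma 1.** *For admissible $\psi$, $\sum_g\psi[A^g]\le10(\omega/w)\,\psi[wA/\omega]$.*

*Proof.* Write $A=UV^\top$ with $U^\top U=V^\top V=\Sigma$, the diagonal matrix of singular values. Then $A^g=U_gV_g^\top$, where $U_g$ and $V_g$ consist of rows of $U$ and $V$. Put $Z_g=(U_g^\top U_g+V_g^\top V_g)/2$. By (F2), $\psi[A^g]\le\psi[Z_g]$. Also $\sum_gZ_g\preceq4\Sigma$.

Add zero matrices until there are $L=\lceil9\omega/w\rceil$ terms. By (F1), $\sum_g\psi[Z_g]\le L\psi[4\Sigma/L]$. Finally, $4\omega/w\le L\le10\omega/w$. ∎

**Lemma 2.** *Let $B$ be block upper triangular, with square blocks of operator norm at most one. For an integer $k_0\ge1$ and $\eta>0$, put $\psi(s)=\log\{1+\min(s,4k_0^2)/\eta\}$. Then*
$$\sum_b\|B_{bb}\|_*\le\frac{\psi[B]}{\log(1+1/\eta)}+C\Big\{1+\sum_{k>k_0}\sigma_k(B)\Big\}.$$

*Proof.* Multiply on both sides by block-diagonal orthogonal matrices to make each $B_{bb}$ diagonal and nonnegative. Now $B$ is upper triangular with entries in $[-1,1]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its diagonal entries, whose sum we must bound.

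The principal submatrix containing the $p$ largest of them is triangular. Its $k$th singular value is at most $\min\{p,\sigma_k(B)\}$. Apply (F3) to this submatrix with $f(s)=\log(1+s/\eta)$ and $p=\min(4k_0^2,\dim B)$. Since $f(\lambda)\ge\lambda f(1)$ on $[0,1]$,
$$\sum_{j\le4k_0^2}\lambda_j\le\frac{\psi[B]}{\log(1+1/\eta)}.$$

For $p>4k_0^2$, let $\gamma_p$ be the geometric mean of $\sigma_{k_0+1}(B),\dots,\sigma_p(B)$. The determinant of the same submatrix gives
$$\lambda_p\le p^{k_0/p}\gamma_p^{1-k_0/p},\qquad p^{k_0/p}\le p^{1/(2\sqrt p)}<2.$$
If $\gamma_p\ge p^{-4}$, then $\lambda_p\le32\gamma_p$. Otherwise $\lambda_p\le2\gamma_p^{1/2}\le2p^{-2}$. Sum over $p$ and use (F4). ∎

We now prove part 1. The forecast zero has risk at most one, so assume $\Gamma<\infty$. Let $\hat M$ minimize $\sum_{\mathcal O}(N-\hat M)^2$ over the compact set of arrays with entries in $[0,\mu]$ that satisfy (1). Put $D=\hat M-M$. Minimality gives
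$$\mathbf E\|D\mathbf 1_{\mathcal O}\|_F\le2\,\mathbf E\|\Xi\mathbf 1_{\mathcal O}\|_F\le2\sqrt{\mu\omega w}.$$

For each group, write the block matrix $(D_{I_bJ_{b'}})_{b,b'\in g}$ as $\theta(B_g+Z_g)$, where $Z_g$ is the part strictly below the block diagonal. Then $B_g$ satisfies the hypothesis of Lemma 2. The matrix $Z_g$ has dimension at most $w$ and involves only observed cells, each of which occurs in at most two groups. By Cauchy–Schwarz and $\mu\ge w^3/\kappa^2$,
$$\mathbf E\sum_g\|Z_g\|_*\le\frac{C\sqrt\omega}{\theta}\sqrt{\mu\omega w}\le C\frac\omega w. \tag{3}$$

Take $k_0=2K$ and $\eta\in[1/K,1]$ in Lemma 2. By (F1), Lemma 1, (1) and (3),
$$\mathbf E\sum_g\psi[B_g]\le C\frac\omega w\Big\{\sum_k\psi(\rho_k/\delta)+\frac1\eta\Big\}.$$
For $k\le K$ we have $\min(\rho_k/\delta,16K^2)\le16r_k^2$, so $\psi(\rho_k/\delta)\le8\log(1+r_k/\eta)$. The last inequality is immediate for $k>K$. Also $1/\eta\le K\le\phi(\eta)$. Hence
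$$\frac{\mathbf E\sum_g\psi[B_g]}{\log(1+1/\eta)}\le C\frac\omega w\phi(\eta).$$

Next, split each of $M$ and $\hat M$ into its first $K$ singular components and a remainder. This writes $B_g$ as a matrix of rank at most $2K$, plus submatrices of the two remainders divided by $\theta$, minus $Z_g$. Lemma 1 with the identity function, together with (3), gives
$$\mathbf E\sum_g\sum_{k>2K}\sigma_k(B_g)\le C\frac\omega w\Big(1+\sum_{k>K}\frac{\rho_k}\delta\Big)\le C\frac\omega wS.$$

Finally,
$$\sum_{\mathcal H}|D|\le2\kappa\sum_g\sum_{b\in g}\|D_{I_bJ_b}\|_F\le2\kappa\theta\sum_g\sum_{b\in g}\|(B_g)_{bb}\|_*.$$
Lemma 2 now yields $\mathbf E\sum_{\mathcal H}|D|\le C\mu\omega\kappa\,\delta\phi(\eta)$. Since $\mathbf E|\Xi|\le\sqrt\mu$ in each cell and $\mu^{-1/2}\le\delta\le\Gamma$, the forecast $\hat N=\hat M$ has risk at most $C\Gamma$. ∎

### A.2 Proof of Theorem 3.1(2) and (3)

Call two arrays *indistinguishable* if they agree on $\mathcal O$ and have the same row sums over $x\ge y+w$. They then give the same law for the data. If both lie in $\mathcal M$ and their sums over $\mathcal H$ differ by $\Delta$, Jensen's inequality gives
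$$\mathcal R\ge\frac{\Delta}{2\mu\omega\kappa}, \tag{4}$$
already for $a\equiv1$. Put $L=\lfloor\omega/(2w)\rfloor\ge\omega/(4w)$ and
$$m(\eta)=\sum_k\min\{1,\rho_k/(\delta\eta)\}.$$

**Lemma 3.** *Let $0<\eta\le1$ and $1\le n\le n_0$. Suppose $G$ is a real upper triangular $n\times n$ matrix with unit diagonal, entries in $[-1,1]$, and*
$$\sigma_j(G)\le\max(\rho_{j+1}/\delta,\eta)\quad\text{for all }j.$$
*If $n<m(\eta)-1$, then $\mathcal R\ge n\delta/48$ for all large $\omega$. If $\rho_{n+1}\ge\delta\eta$, the same bound holds for every $\omega\ge2w$.*

*Proof.* *Step 1: join $L$ copies of $G$.* Write the singular value decomposition $G=\sum_js_je_jf_j^\top$. Let $j_0$ be the number of $j\le n$ with $\rho_{j+1}\ge\delta\eta$. We give a label $k\ge2$ to each pair $(j,l)$ with $1\le j\le n$ and $0\le l<L$.

For $j\le j_0$, the label is $j+1$. If $j_0<n$, list the remaining pairs with $l$ varying fastest. Cut the list into consecutive runs labelled $k=j_0+2,j_0+3,\dots$, of lengths $\lfloor L\rho_k/(\delta\eta)\rfloor$, stopping when it is exhausted. This succeeds for large $L$ because
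$$\sum_{k\ge j_0+2}\frac{\rho_k}{\delta\eta}=m(\eta)-1-j_0>n-j_0 .$$
The set $\Lambda_k$ of pairs labelled $k$ contains each $l$ at most once. Since $s_j\le\eta$ for $j>j_0$, we have $\sum_{(j,l)\in\Lambda_k}s_j\le L\rho_k/\delta$ for every label.

Let $e_j^l$ and $f_j^l$ be copies of $e_j$ and $f_j$ in the $l$th summand of $(\mathbb R^n)^L$. Define
$$\tilde G=\sum_k\Big(\sum_{(j,l)\in\Lambda_k}\sqrt{s_j}\,e_j^l\Big)\Big(\sum_{(j,l)\in\Lambda_k}\sqrt{s_j}\,f_j^l\Big)^{\!\top}.$$
Vectors with different labels are orthogonal. Thus $\tilde G$ has one singular value for each label, at most $L\rho_k/\delta$ for label $k$. Its diagonal blocks equal $G$. Each other block, and $G$ itself, differs from $\sum_{j\le j_0}s_je_jf_j^\top$ by a matrix of norm at most $\eta$. So all entries of $\tilde G$ lie in $[-3,3]$.

*Step 2: embed $\tilde G$ in a pool.* Put $z=n\kappa\le w/4$ and $Q_{il}=2wl+((i-1)\kappa,i\kappa]$. Define vectors in $\mathbb R^\omega$ by
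$$u_{il}=\mathbf 1_{Q_{il}+z}-\mathbf 1_{Q_{il}},\qquad v_{il}=\mathbf 1_{Q_{il}+z+w+\kappa-1}-\mathbf 1_{Q_{il}+2z+w+\kappa-1}.$$
Each has sum zero, squared norm $2\kappa$, and support in $(2wl,2w(l+1)]$. The $u$'s have disjoint supports, and so do the $v$'s. Set
$$D=\sum\tilde G_{(i,l),(j,l')}\,u_{il}v_{jl'}^\top,\qquad M_\pm=\frac\mu2\Big(1\pm\frac D3\Big).$$

Both arrays have entries in $[0,\mu]$ and uniform marginals. Their canonical correlations are one and the numbers $\sigma_j(D)/(3\omega)$. The singular value of $D$ with label $k$ is at most $2\kappa L\rho_k/\delta\le\omega\rho_k$. Hence $M_\pm\in\mathcal M$.

Terms with $l'<l$ are supported on $x<y$. Terms with $l'=l$ and $j<i$ vanish. Every other term is supported on $x-y\ge w$ and has zero row sums. Thus $M_+$ and $M_-$ are indistinguishable.

Only the terms with $(j,l')=(i,l)$ meet $\mathcal H$. Each does so in $\kappa(\kappa+1)/2$ cells, where it equals one. Apply (4) with $\Delta=\mu nL\kappa(\kappa+1)/6$. ∎

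**Basic lower bounds.** Let $\mathcal Y=\bigcup_{0\le l<L}(2wl,2wl+\kappa]$. The rank-one arrays
$$\mu\mathbf 1_{\mathcal Y}\mathbf 1_{\mathcal Y+w+\kappa-1}^\top\quad\text{and}\quad\mu\mathbf 1_{\mathcal Y}\mathbf 1_{\mathcal Y+w+2\kappa-1}^\top$$
are indistinguishable. Their sums over $\mathcal H$ are $\mu L\kappa(\kappa+1)/2$ and zero. By (4), $\mathcal R\ge\delta/16$.

Now use Lemma 3 with $G=\mathrm{Id}$ and $\eta=1$. If $K\ge2$, take $n=\min(n_0,K-1)$. Together with the preceding bound, this gives $\mathcal R\ge c\min(1,K\delta)$ for every $\omega\ge2w$. If $S>2$, take $n=\min(n_0,\lceil S\rceil-2)$. In the same way, for all large $\omega$,
$$\mathcal R\ge c\min(1,S\delta). \tag{5}$$

Next take $M\equiv\mu$. For a horizon cell with $x<\omega$, reveal the sum $N(y,x)+N(y,\omega)$ and all other counts. This determines the data. It leaves $N(y,x)$ binomial with success probability $1/2$ and a Poisson$(2\mu)$ number of trials, so any forecast of it has expected absolute error at least $c\sqrt\mu$. There are at least $3\omega\kappa/8$ such cells. Hence $\mathcal R\ge c\mu^{-1/2}$, which completes part 3.

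**The general lower bound.** If $\sum\rho_k=\infty$, part 2 follows from (5). Assume summability, and put $\chi(\eta)=\sum_k\log^+(r_k/\eta)$. Fix the smallest $\eta\in[1/K,1]$ such that
$$\chi(\eta)\ge m(\eta)\log(1/\eta). \tag{6}$$
It exists because both sides are continuous and $\eta=1$ qualifies. Write $m=m(\eta)$.

If $\eta>1/K$, equality holds in (6). If $\eta=1/K$, then $\chi(\eta)$ has at most $m$ nonzero terms, each at most $2\log K$. In both cases, $\chi(\eta)\le2m\log(1/\eta)$. The inequality $\log(1+u)\le\min(u,1)+\log^+u$ then gives $\phi(\eta)\le4m$. Therefore, with $q=\min(\lfloor m\rfloor,n_0)$,
$$\min(1,\Gamma)\le8\delta q.$$
Let $C_0$ be a large universal constant. If $q<C_0S$, we are done by (5). Assume $q\ge C_0S$, so that also $q\ge C_0K$.

*Step 1: choose singular values.* Put $\bar r_k=\max(r_k,\eta)$, and split $\log\bar r_k=\alpha_k-\beta_k$ into positive and negative parts. The $\alpha_k$ are nonincreasing, are at most $\log K$, and vanish for $k>K$. The $\beta_k$ are nondecreasing.

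Every $k$ with $r_k>\eta$ satisfies $k\le\lfloor m\rfloor$. So (6) gives $\sum_{k\le\lfloor m\rfloor}\log\bar r_k\ge0$. By monotonicity, the sum up to $q$ is also nonnegative. Moreover, $\beta_k\ge1-\min(r_k,1)-\eta$ and $q\eta\le m\eta\le S$. Writing $\bar\alpha=\sum_k\alpha_k$, we obtain
$$K\log K\ge\bar\alpha\ge\sum_{k\le q}\beta_k\ge q-2S\ge q/2. \tag{7}$$
In particular $\log K\ge C_0/2$, so $K$ is as large as we need.

Choose an odd prime $T\in[K^{2/3},2K^{2/3}]$, and put $d=\lfloor q/(24T)\rfloor$ and $n=2dT$. Then
$$1\le d<T,\qquad q/24\le n\le q/12,\qquad 2(d+1)T\ge K.$$
For $1\le j\le d$, define
$$z_j=\exp\big(\tfrac13\alpha_{2jT+1}-\beta_{2jT+1}\big).$$
These numbers are nonincreasing and satisfy $z_j\le\min(\bar r_{2jT+1},\sqrt T)$. Monotonicity and (7) give
$$2T\sum_{j\le d}\alpha_{2jT+1}\ge\bar\alpha-2T\log K\ge\frac{\bar\alpha}2,\qquad 2T\sum_{j\le d}\beta_{2jT+1}\le n\beta_{n+1}\le\frac{2n\bar\alpha}q\le\frac{\bar\alpha}6.$$
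Thus $\prod_jz_j\ge1$. Decrease all $z_j$ by a common factor so that the product equals one.

*Step 2: make the matrix triangular.* The weighted cyclic shift on $\mathbb C^d$ with weights $z_j$ has singular values $z_j$. Its $d$th power is the identity, so its eigenvalues have modulus one. Take a Schur triangularization and multiply its rows by scalars of modulus one. This gives an upper triangular matrix $F$ with unit diagonal and singular values $z_j$. Its entries have modulus at most $\sqrt T$.

*Step 3: make the entries bounded.* Let $W$ be the $T\times T$ circulant unitary matrix with eigenvalue $\exp(2\pi\mathrm ij^2/T)$ on the $j$th Fourier vector. For $0<p<T$, each entry of $W^p$ is a quadratic Gauss sum divided by $T$, and so has modulus $T^{-1/2}$. This is the construction of mutually unbiased bases in Wootters and Fields (1989).

The block matrix $(F_{ij}W^{j-i})_{i,j\le d}$ is unitarily similar to $F\otimes\mathrm{Id}_T$. It is upper triangular, with unit diagonal and entries of modulus at most one. Replace each complex entry by its real $2\times2$ representation.

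The result $G$ is real, $n\times n$ and upper triangular, with unit diagonal and entries in $[-1,1]$. Its singular values are the $z_j$, each repeated $2T$ times. Hence
$$\sigma_i(G)\le\bar r_{i+1}\le\max(\rho_{i+1}/\delta,\eta).$$
Since $n\le n_0$ and $n<m-1$, Lemma 3 gives $\mathcal R\ge cq\delta\ge c\min(1,\Gamma)$ for all large $\omega$. ∎

### A.3 Proof of Theorem 4.1

Fix a group $g$ and write $M$ for $M^g$, with singular value decomposition $\sum_k\sigma_ku_kv_k^\top$. Put $F_g=\sum_k\log(1+\sigma_k/t)$. For $b\in g$, the subscript 1 denotes $I_b$ or $J_b$, the subscript 0 denotes $I_b'$ or $J_b'$, and a dot denotes all rows or columns of $M^g$.

*Step 1: most blocks are close to combinations of their neighbours.* Choose representations
$$M_{1\cdot}=AM_{0\cdot}+tR,\qquad M_{\cdot1}=M_{\cdot0}B+tR'$$
that minimize $\ell_b=\|A\|_F^2+\|R\|_F^2$ and $\ell_b'=\|B\|_F^2+\|R'\|_F^2$. The ridge regression formula gives
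$$\ell_b=\operatorname{tr}\{M_{1\cdot}(t^2\mathrm{Id}+M_{0\cdot}^\top M_{0\cdot})^{-1}M_{1\cdot}^\top\}.$$

We use the determinant argument of Lai and Wei (1982). Let
$$\Sigma_b=t^2\mathrm{Id}+\sum_{b'\in g,\ b'>b}M_{I_{b'}\cdot}^\top M_{I_{b'}\cdot}.$$
These rows lie in $I_b'$, so
$$1+\ell_b\le\det(\mathrm{Id}+M_{1\cdot}\Sigma_b^{-1}M_{1\cdot}^\top)=\frac{\det\Sigma_{b-2}}{\det\Sigma_b}.$$
The product over $b\in g$ telescopes and is at most $\prod_k(1+\sigma_k^2/t^2)$. The same argument applies to columns in the opposite order. Hence
$$\sum_{b\in g}\log(1+\ell_b)\le2F_g,\qquad\sum_{b\in g}\log(1+\ell_b')\le2F_g. \tag{8}$$

*Step 2: the residual on the target columns.* Let $\pi_k=\min(1,\sigma_k/t)$, and put
$$p_b=\sum_k\pi_k\|u_k\mathbf 1_{I_b}\|^2,\qquad p_b'=\sum_k\pi_k\|v_k\mathbf 1_{J_b}\|^2.$$
Each of these sums over $b\in g$ to at most $\sum_k\pi_k\le2F_g$.

Let $\Pi$ project onto the span of the $v_k$ with $\sigma_k>t$, and put $M^-=M(\mathrm{Id}-\Pi)$. Then
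$$R=R\Pi+(M^-_{1\cdot}-AM^-_{0\cdot})/t.$$
We have $\|\Pi_{\cdot1}\|_F^2\le p_b'$, $\|M^-_{\cdot1}\|_F^2\le t^2p_b'$ and $\|M^-_{11}\|_F\le t\sqrt{p_bp_b'}$. Therefore
$$\|R_{\cdot1}\|_F\le2\sqrt{\ell_bp_b'}+\sqrt{p_bp_b'}\le\ell_b+p_b+2p_b'. \tag{9}$$

*Step 3: the error in one block.* Put
$$H=N_{00}^\top(N_{00}N_{00}^\top+t^2\mathrm{Id})^{-1},\qquad\nu=\|\Xi_{00}\|/t.$$
The entries of $\Xi$ have fourth moments at most $4\mu^2$, so (F5) gives $\mathbf E\|\Xi_{00}\|\le C\sqrt{\mu h}$. Let $u,v$ be top singular vectors of $\Xi_{00}$. The Efron–Stein inequality gives
$$\operatorname{Var}\|\Xi_{00}\|\le\mathbf E\sum_{i,j}u_i^2v_j^2\{(\Xi_{00})_{ij}^2+\mu\}\le\mathbf E\max_{i,j}(\Xi_{00})_{ij}^2+\mu\le2\mu h+\mu.$$
Since $t^2\ge\mu w$, it follows that $\mathbf E\nu^2\le C$.

Let $\hat B=HM_{01}$ and $t\hat R=M_{01}-N_{00}\hat B$. This pair minimizes $\|\hat B\|_F^2+\|\hat R\|_F^2$ among representations $M_{01}=N_{00}\hat B+t\hat R$. Comparison with $M_{01}=N_{00}B+(tR'_{0\cdot}-\Xi_{00}B)$ gives
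$$(\|\hat B\|_F^2+\|\hat R\|_F^2)^{1/2}\le(1+\nu)\sqrt{\ell_b'}.$$
Symmetrically, $\|M_{10}H\|_F\le(1+\nu)\sqrt{\ell_b}$.

Substituting the row representation from Step 1, we find
$$M_{11}-M_{10}\hat B=tA\hat R+(A\Xi_{00}-tR_{\cdot0})\hat B+tR_{\cdot1}.$$
By (9), its expected Frobenius norm is at most $Ct(\ell_b+\ell_b'+p_b+p_b')$. The rest of the error is
$$\tilde M_b-M_{10}\hat B=\Xi_{10}\hat B+M_{10}H\Xi_{01}+\Xi_{10}H\Xi_{01}.$$
Given $N_{00}$, the entries of $\Xi_{10}$ and $\Xi_{01}$ are independent and centered, with variances at most $\mu$. The conditional mean squared Frobenius norms of the three terms are therefore at most $\theta\|\hat B\|_F^2$, $\theta\|M_{10}H\|_F^2$ and $\theta^2\|H\|_F^2$.

Now $\|H\|_F\le\sqrt h/t\le\mu^{-1/2}$, and $\sqrt{\theta\ell}\le t\ell+\theta/t$ for $\ell\ge0$. Clipping does not increase the error and keeps its Frobenius norm at most $\theta$. So the clipped block $\hat M_b$ satisfies
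$$\mathbf E\|\hat M_b-M_{11}\|_F\le C\{\min(\theta,t\ell_b)+\min(\theta,t\ell_b')+t(p_b+p_b')+\theta\mu^{-1/2}\}.$$

*Step 4: summation.* Put $\Lambda=\theta/\log(1+\theta/t)\ge t$. By concavity, $\min(\theta,t\ell)\le\Lambda\log(1+\ell)$. By (8) and Step 2, the errors in group $g$ sum to at most $C(\Lambda F_g+n_0\theta\mu^{-1/2})$. Lemma 1 and (1) give
$$\sum_gF_g\le10\frac\omega w\sum_k\log(1+\rho_k/\epsilon).$$
The sum of absolute errors in a block is at most $2\kappa$ times their Frobenius norm, and $\theta/t=2\delta/\epsilon$. Divide by $\mu\omega\kappa$ and add $\mu^{-1/2}$ for the fluctuation of $N$ about $M$. This proves the theorem. ∎

### A.4 Proof of Corollary 4.1.1

The lower bounds follow from Theorem 3.1(3), since $K$ has order $1$, $\log(1/\delta)$ or $\delta^{-1/s}$, respectively. The upper bound in the last row is trivial. For the others, put $\epsilon_0=(\mu w)^{-1/2}$ and note that
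$$\mu^{-1/2}\ge\epsilon_0\delta^{-1/2},\qquad\frac{\delta}{\log(1+\delta/\epsilon)}\le\delta+\epsilon.$$

For $\rho_k=k^{-s}$ with $s>1$, the sum in Theorem 4.1 is at most $C_s\epsilon^{-1/s}$. Take $\epsilon=\max(\delta,\epsilon_0)$, so that the first term of the bound has order at most $\epsilon^{1-1/s}$. If $\mu\ge w/\kappa^2$, then $\epsilon=\delta$. Otherwise, for $s\ge2$, we have $\epsilon_0^{1-1/s}\le\epsilon_0^{1/2}\le\mu^{-1/2}$.

In the first two rows, the sum has order at most $\log(e/\epsilon)$ and $\log^2(e/\epsilon)$, respectively. Take $\epsilon=\max(\delta^{5/4},\epsilon_0)$. If $\epsilon=\delta^{5/4}$, then $\log(1+\delta/\epsilon)\ge\frac14\log(1/\delta)$, which gives the stated rates. Otherwise $\delta<\epsilon_0^{4/5}$, and the first term has order at most $\epsilon_0^{4/5}\log^2(e/\epsilon_0)\le C\epsilon_0^{3/5}\le C\mu^{-1/2}$. ∎
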